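\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\textbf{On completing a primitive matrix with bounded entries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every primitive $k\times n$ integer matrix $A$ can be extended to an $n\times n$ unimodular matrix. The standard bounds for the new entries grow linearly with $\norm{A}$, the largest absolute value of an entry of $A$. We prove that all new entries can be chosen between $-17$ and $17$, provided that $n-k\ge C\log^5 n\,\log^2(n\norm{A})$ for an absolute constant $C$. A condition of this kind is necessary: for some $A$, bounded new entries force $n-k\ge c\log\norm{A}/\log\log\norm{A}$. For every $k<n$ we obtain new entries of size at most $n^C\norm{A}^{C\log n/\sqrt{n-k}}$. We also show that, in terms of the height $\sqrt{\det AA^{\mathrm T}}$, the best possible exponent is $1/(n-k)$. These are existence theorems, and no polynomial-time algorithm is claimed.
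\end{abstract}

\section{Introduction}

Let $1\le k<n$. A matrix $A\in\Z^{k\times n}$ is \emph{primitive} if its $k\times k$ minors have no common factor. This holds exactly when $A$ has a \emph{completion}, that is, a matrix $B\in\Z^{(n-k)\times n}$ such that $\binom{A}{B}$ has determinant $\pm1$. We write $\norm{\cdot}$ for the largest absolute value of an entry of a vector or matrix.

Chen, Feng, Liu and Wu \cite{CFLW} construct a completion by appending random rows and then correcting the last four. They obtain $\norm{B}\le n^8\norm{A}$, and successive rounding gives $\norm{B}\le n\norm{A}$ (see Section \ref{sec:enlarge}). The corrected rows in their construction can be as large as $A$, however small the random ones are. This paper asks how small a completion can be when all of its rows are chosen together.

\subsection{Main results}

Throughout, $c$ and $C$ denote positive absolute constants, whose values may change between statements. Once polylogarithmically many rows are missing, the size of the completion need not depend on $A$ or on $n$.

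\begin{thm}\label{thm:main}
Let $A\in\Z^{k\times n}$ be primitive, and suppose that
\begin{equation}\label{eq:main}
n-k\ \ge\ C\,\log^5 n\,\log^2(n\norm{A}).
\end{equation}
Then $A$ has a completion $B$ with $\norm{B}\le 17$.
\end{thm}

For example, if $\norm{A}$ is bounded by a fixed power of $n$, then $O(\log^7n)$ missing rows suffice. If $k\le n/2$ and $n$ is large, the entries of $A$ may be as large as $\exp(n^{0.49})$. With fewer missing rows we have the following bound, which saves a power of $\norm{A}$ once $n-k$ exceeds a large multiple of $\log^2n$.

\begin{thm}\label{thm:power}
Every primitive $A\in\Z^{k\times n}$ has a completion with
\[
\norm{B}\le n^{C}\norm{A}^{C\log n/\sqrt{n-k}}.
\]
\end{thm}

The third result is more elementary. It gives the sharp exponent in terms of the height of $A$, and shows what is needed in the first two theorems.

\begin{thm}\label{thm:height}
Every primitive $A\in\Z^{k\times n}$, of height $H=\sqrt{\det AA^{\mathrm T}}$, has a completion with
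\[
\norm{B}\le Cn^5\log^4(nH)\,H^{1/(n-k)}.
\]
Conversely, for all $1\le k<n$ and all odd $N\ge3$, there is a primitive $A\in\Z^{k\times n}$ with $\norm{A}=N$ and $H\le N+1$ whose completions all satisfy
\[
\norm{B}\ge (n-k)^{-1/2}\big((N-1)/2\big)^{1/(n-k)}.
\]
\end{thm}

Thus the right side of \eqref{eq:main} cannot be replaced by $o(\log\norm{A}/\log\log\norm{A})$. Since $H$ can exceed $\norm{A}^k$, the upper bound of Theorem \ref{thm:height} need not improve on rounding when $k\ge n/2$. Theorems \ref{thm:main} and \ref{thm:power} allow $k$ to be very close to $n$.

\subsection{Implications}

In \cite{CFLW} the random entries come from $\{0,\dots,\lambda-1\}$ with $\lambda\ge\norm{A}$, and the sampling stops before the matrix is square. Under \eqref{eq:main}, one fixed alphabet of this form contains a full completion.

\begin{cor}\label{cor:pos}
If \eqref{eq:main} holds with $C$ large enough, then the primitive matrix $A$ has a completion with entries in $\{0,1,\dots,40\}$.
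\end{cor}

Our result can also be read as a statement about bases and generating sets.

\begin{cor}\label{cor:gen}
Let $n\ge2$ and $N\ge1$, and let $g_1,\dots,g_n$ generate $\Z^d$. Suppose that the relations among them are generated by relations with coefficients in $[-N,N]$. If $d\ge C\log^5n\,\log^2(nN)$, then $\Z^d$ has a basis consisting of vectors $\sum_i x_ig_i$ with integers $|x_i|\le17$.
\end{cor}

\subsection{Techniques}

Suppose first that $A$ has $j$ zero columns. A completing row of size about $2^j$ can then be replaced by $j+1$ bounded rows, using its binary digits and recording the carries in the unused columns. Similar expansions underlie the gadget matrices of lattice cryptography \cite{MP}.

The main step shows that every $A$ satisfying \eqref{eq:main} has a substitute for zero columns. Its row lattice lies in a lattice $\Lambda$ of corank $j$ whose covering radius in the maximum norm is less than $3$. We define $\Lambda$ by $j$ random vectors in the kernel of $A$, drawn at a carefully chosen scale. The analysis combines a collision estimate, as in the leftover hash lemma \cite{ILL}, with Fourier inversion in the manner of \cite{KLP}.

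The second step finds bounded vectors of $\Lambda$ that preserve primitivity. Coordinates in $\Lambda$ are not independent, so we use random carries and bound their concentration by the Balog--Szemer\'edi--Gowers theorem. Carries were studied through additive combinatorics in \cite{DSS}, and that theorem was applied to a related problem in \cite{BKM}. Our covering argument for dilates follows the idea of \cite{Bukh}. Restricting the possible bad primes to the divisors of one nonzero integer is the idea of Ekedahl's sieve \cite{Eke}.

\subsection{Related work}

Algorithms for integer completion appear in \cite{MTW} and \cite{CFLW}, the latter using Storjohann's determinant reduction \cite{Sto}. Forst and Fukshansky \cite{FF} count the extensions of a fixed primitive set in a growing box. Kamber and Varj\'u \cite{KV} study the size of lifts from $\mathrm{SL}_n(\Z/q\Z)$, using small primitive rows followed by one larger row. Nguyen and Wood \cite{NW} find the limiting probability that a nearly square random matrix with small entries is primitive. We know of no earlier general bound for $\norm{B}$ that is sublinear in $\norm{A}$.

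Aggarwal and Regev \cite{AR} bound the kernel lattice of a random Gaussian integer matrix. Our random matrix has to annihilate an arbitrary given lattice, and our bound has to be independent of $n$. Theorem \ref{thm:height} is an analogue for completions of the Siegel lemma of Bombieri and Vaaler \cite{BV}, which its proof uses.

\smallskip\noindent\textbf{Roadmap.} Section \ref{sec:main} proves Theorem \ref{thm:main} and the corollaries. Section \ref{sec:general} proves Theorems \ref{thm:power} and \ref{thm:height}. Section \ref{sec:disc} discusses what remains open.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Vectors are rows, $|\cdot|$ is the Euclidean norm, and $e(t)=\exp(2\pi it)$. A lattice $M\subseteq\Z^n$ with real span $M_\R$ is \emph{primitive} if $M=M_\R\cap\Z^n$. Its \emph{corank} is $n-\operatorname{rank}M$, and its covering radius is
\[
\mu(M)=\max_{\xi\in M_\R}\ \min_{x\in M}\norm{\xi-x}.
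\]
A nonzero primitive lattice has $\mu(M)\ge1/2$.

For primitive $M\subseteq\Lambda$, we identify $\Lambda/M$ with the orthogonal projection of $\Lambda$ onto $M^\perp$. Its determinant is $\det\Lambda/\det M$. A vector $b\in\Lambda$ is \emph{primitive modulo $M$} if $b\notin M+p\Lambda$ for every prime $p$. Equivalently, $M+\Z b$ is primitive and has larger rank than $M$.

In what follows $n\ge2$, and $W\ge n^{10}$ is a real parameter. Call $M$ \emph{$W$-bounded} if it is primitive, $\mu(M)\le W/2$ and $\det M\le W^n$. If $M_\R$ is spanned by vectors of $M$ with $\norm{x}\le s$, then $\mu(M)\le s\operatorname{rank}(M)/2$. In particular, a primitive lattice generated by vectors with $\norm{x}\le W/n$ is $W$-bounded.

The theorem rests on two propositions.

\begin{prop}\label{prop:enlarge}
There is an absolute constant $C_1$ with the following property. Let $L$ be $W$-bounded of corank $d$. Let $j\ge1$ and $2\le T\le W/n$ be integers, and put $J=\lceil2\log_TW\rceil$. Suppose that
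\begin{equation}\label{eq:hyp}
d\ge C_1\,j\,(j+J+\log n)\log n.
\end{equation}
Then there is $V\in\Z^{n\times j}$ with $LV=0$ such that the following holds. Whenever $\xi\in\R^n$ satisfies $\xi V=0$, and $w\in\Z^j$ is zero or a standard unit vector, some $x\in\Z^n$ has
\[
xV=w\qquad\text{and}\qquad\norm{x-\xi}<T+1.
\]
In particular, $\Lambda=\{x\in\Z^n:xV=0\}$ contains $L$, has corank $j$, and has $\mu(\Lambda)<T+1$.
\end{prop}

\begin{prop}\label{prop:step}
There is an absolute constant $C_2$ with the following property. Let $\Lambda$ be primitive with $\mu(\Lambda)<3$, and let $M\subseteq\Lambda$ be $W$-bounded with
\[
\operatorname{rank}(\Lambda/M)\ge C_2\log W\,\log(n\log W).
\]
For each $x_0\in\Lambda$ with $\norm{x_0}\le20$, some $b\in\Lambda$ is primitive modulo $M$ and has $\norm{b-x_0}\le6\mu(\Lambda)$.
\end{prop}

When $C_1$ and $C_2$ are large, both hypotheses force $n$ to be large. We use this freely, together with the following facts.

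\begin{lem}\label{lem:basic}
Let $M\subsetneq\Lambda$ be primitive, $\mu=\mu(\Lambda)$ and $\D=\{x\in\Lambda:\norm{x}\le3\mu\}$.
\begin{enumerate}
\item[(a)] For an integer $J\ge1$, every $x\in\Lambda$ with $\norm{x}\le2^J\mu$ equals $\sum_{i=0}^{J-1}2^is_i$ with $s_i\in\D$. Hence $\D$ generates $\Lambda$.
\item[(b)] If $\Lambda/M$ has rank one, then $\Lambda=M\oplus\Z y$ with $\norm{y}\le3\mu+\mu(M)$.
\item[(c)] If $x\in\Lambda\setminus M$, then $x\in M+p\Lambda$ for at most $\log_2(|x|\det M)$ primes $p$. The smallest primitive lattice $M^+$ containing $M$ and $x$ has $\det M^+\le|x|\det M$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Choose $x_i\in\Lambda$ with $\norm{x_i-2^{-i}x}\le\mu$, taking $x_0=x$ and $x_J=0$. Put $s_i=x_i-2x_{i+1}$.

(b) Take $s\in\D\setminus M$. A vector generating $\Lambda/M$ lies in $s/q+M_\R$ for some nonzero integer $q$. Reduce it modulo $M$.

(c) Each such prime divides the index $q=[M^+:M+\Z x]$. Moreover $q\det M^+\le|x|\det M$ and $\det M^+\ge1$.
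\end{proof}

\subsection{A larger lattice with small covering radius}\label{sec:enlarge}

We prove Proposition \ref{prop:enlarge} by choosing a quotient of $\Z^n/L$, studying a small random vector in it, and drawing the columns of $V$ from its dual.

\paragraph{The quotient.}
Define primitive lattices $L=L_0\subset L_1\subset\dots\subset L_d=\Z^n$ by letting $L_{i+1}/L_i$ be generated by a shortest nonzero vector of $\Z^n/L_i$. Let $\tau_i$ be its Euclidean length. The projections of the standard unit vectors show that $\tau_i\le1$. Also $\tau_0=\det L_1/\det L\ge W^{-n}$. Rounding first in the new direction gives $\mu(L_{i+1})\le\mu(L_i)+1/2$, so $\mu(L_i)\le W$ for all $i$.

(The generator of $L_{i+1}/L_i$ has a lift with maximum norm at most $1+\mu(L_i)$. When $L$ is the row lattice of $A$, these lifts form a completion with $\norm{B}\le n\norm{A}$.)

For $0\le m\le m_0=\lceil\log_2n\rceil$, put $S_m=W^{2^m}$. Let $i_m$ be the least $i<d$ with $\tau_i\ge1/S_m$, or $d$ if there is none. With $i_{-1}=d$, we have $d=i_{-1}\ge i_0\ge\dots\ge i_{m_0}=0$. So some $m$ satisfies
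\[
i_{m-1}-i_m\ge d_0:=d/(3\log n).
\]
Fix this $m$, and put $S=S_m\ge W$, $M=L_{i_m}$ and $G=\Z^n/M$. Let $P$ be the orthogonal projection onto $M^\perp$. The lattice $G$ has rank $r=d-i_m\ge d_0$ and the following properties.
\begin{enumerate}
\item[(G1)] Its nonzero vectors have length at least $1/S$.
\item[(G2)] It has a basis with Gram--Schmidt lengths $\tau_i\le1$, $i_m\le i<d$. At least $d_0$ of these are at most $\sqrt{W/S}$, and their product is $1/\det M$.
\end{enumerate}
By \eqref{eq:hyp}, $d_0$ is at least a large multiple of each of $j^2$, $jJ$ and $j\log n$.

\paragraph{A small random vector.}
Let $f$ be the density of a sum of four independent uniform variables, two on $[-T/2,T/2]$ and two on $[-1/2,1/2]$. Put $F(z)=\prod_{l=1}^nf(z_l)$. Then $F(z)=0$ for $\norm{z}\ge T+1$, and
\[
\widehat F(\theta)=\prod_{l=1}^n\Big(\frac{\sin\pi T\theta_l}{\pi T\theta_l}\Big)^2\Big(\frac{\sin\pi\theta_l}{\pi\theta_l}\Big)^2\ge0.
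\]
The restriction of $f$ to $\Z$ is the law of $a-a'+b$. Here $a,a',b$ are independent, $a$ and $a'$ are uniform on $\{0,\dots,T-1\}$, and $b$ equals $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$. This law and the density $f$ both have mean zero and variance $(T^2+1)/6$.

Let $x\in\Z^n$ have law $F|_{\Z^n}$, and put $y=Px$ and $\sigma^2=\E|y|^2=r(T^2+1)/6$. We have
\[
|y|\le T\sqrt n\le S,\qquad T\le\sigma\le T\sqrt n/2.
\]

\begin{lem}\label{lem:small}
For every integer $q\ge1$ and every real $h\ge n^2$,
\[
\Pr\big[y\in qG,\ |y|\le q\sigma/h\big]\le\min(h,S)^{-d_0/(2J)}.
\]
In particular, $\Pr[y=0]\le S^{-d_0/(2J)}$.
\end{lem}

\begin{proof}
Denote the probability by $\varepsilon$. Take independent copies $x_0,\dots,x_{J-1}$ of $x$, and put $X=\sum_iT^ix_i$ and $U=T^J\ge W^2$. With probability $\varepsilon^J$ the event holds for all the copies. In that case $PX/q$ is a point of $G$ of length at most $U\sqrt n/h$. By (G2), the number of such points is at most
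\[
\prod_i\Big(1+\frac{2U\sqrt n}{h\tau_i}\Big).
\]

The vector $X$ is the sum of a uniform point of $\{0,\dots,U-1\}^n$ and an independent vector. To count the points of a coset of $M$ in this box, attach to each a fundamental domain of $M$ contained in $[-W,W]^n$. These domains are disjoint and lie in an affine section, of codimension $r$, of a cube of side $U+2W$. By Ball's theorem \cite{Ball}, a section of the unit cube of codimension $r$ has volume at most $2^{r/2}$. Hence each value of $PX$ has probability at most
\[
\frac{2^{r/2}(U+2W)^{n-r}}{U^n\det M}\le\Big(\frac2U\Big)^r\prod_i\tau_i.
\]
It follows that $\varepsilon^J\le\prod_i(2\tau_i/U+4\sqrt n/h)$. Every factor is at most $1$. By (G2), at least $d_0$ factors are at most $\frac12S^{-1/2}+\frac12h^{-1/2}$. This proves the bound, and $q=1$, $h=S$ gives the last assertion.
\end{proof}

If $y\ne0$, write $y=qy'$ with $q\ge1$ an integer and $y'$ primitive in $G$, and put $Z=\sigma/|y'|$. If $y=0$, put $Z=0$.

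\begin{lem}\label{lem:moment}
If $C_1$ is large enough, then $\E Z^j\le1.3$.
\end{lem}

\begin{proof}
By (G1), $Z\le\sigma S\le S^2$. For $y\ne0$ we also have $q=Z|y|/\sigma\le Z\sqrt n$. We separate three cases.

\emph{The case $Z\ge n^2$.} Let $n^2\le h\le S^2$. If $h\le Z<2h$, then $q\le h^2$ and $|y|\le q\sigma/h$. Lemma \ref{lem:small} bounds the probability of this range by $h^{2-d_0/(4J)}$. Its contribution to $\E Z^j$ is therefore at most $(2h)^jh^{2-d_0/(4J)}\le1/h$. Summing over $h=2^in^2$ gives at most $2/n^2$.

\emph{The case $0<Z<n^2$ and $q>1$.} Here $y\in pG$ for some prime $p\le n^3$. Given $p$, choose $r$ standard unit vectors whose images form a basis of $G/pG$, and condition on the other coordinates of $x$. Each chosen coordinate must then lie in a prescribed class modulo $p$. This has probability at most $\lceil T/p\rceil/T\le2/3$. The total contribution is at most $n^{2j+3}(2/3)^r\le0.1$.

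\emph{The case $0<Z<n^2$ and $q=1$.} Now $Z=\sigma/|y|$. The Hanson--Wright inequality \cite{RV}, applied to the rank $r$ projection $P$, gives
\[
\Pr[\,|y|\le\sigma/(1+u)\,]\le2\exp(-cu^2r)\qquad(0\le u\le1).
\]
So this case contributes at most
\[
1+2j\int_0^1\exp(ju-cu^2r)\,du+2n^{2j}\exp(-cr)\le1.1,
\]
since $r$ is at least a large multiple of $j^2$ and of $j\log n$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:enlarge}.}
For a lattice $\Gamma$ and $R>0$, write $\rho_R(\Gamma)=\sum_{z\in\Gamma}\exp(-\pi|z|^2/R^2)$. Poisson summation gives
\[
\rho_R(\Gamma)=R^{\operatorname{rank}\Gamma}\rho_{1/R}(\Gamma^*)/\det\Gamma.
\]
Put $R=S^4$. Draw $v$ from $G^*=M^\perp\cap\Z^n$ with probability proportional to $\exp(-\pi|v|^2/R^2)$. Let the columns of $V$ be independent copies $v_1,\dots,v_j$ of $v$. Then $LV=0$. For $\alpha\in\R^j$, put $\theta_\alpha=\sum_i\alpha_iv_i$, and define
\[
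\Sigma(V)=\sum_{z\in\Z^n,\ zV=0}F(z),\qquad
\Phi(V)=\int_{[-1/50,\,1/50]^j}\widehat F(\theta_\alpha)\,d\alpha.
\]
We claim that $\Sigma(V)<1.9\,\Phi(V)$ for some $V$.

Fix a value of $x$ with $y\ne0$. The lattice $G^*\cap y^\perp$ has determinant $|y'|\det G^*$, and its dual is $G/\Z y'$. By (G1), every rank two sublattice of $G$ has determinant at least $S^{-2}/2$. Since $|y'|\le S$, the nonzero vectors of $G/\Z y'$ have length at least $S^{-3}/2\ge n/R$. Packing balls around its points gives
\[
\rho_{1/R}(G/\Z y')\le1+\sum_{i\ge1}(2i+3)^n\exp(-\pi i^2n^2)\le1+2^{-n}.
\]
As $\rho_{1/R}(G)\ge1$, we obtain
\[
\Pr_v[x\cdot v=0]=\frac{\rho_R(G^*\cap y^\perp)}{\rho_R(G^*)}\le\frac{1+2^{-n}}{R|y'|}=(1+2^{-n})\frac{Z}{R\sigma}.
\]
Lemmas \ref{lem:small} and \ref{lem:moment}, together with $R\sigma\le S^5$, now yield
\begin{equation}\label{eq:upper}
\E\,\Sigma(V)=\E_x\big(\Pr_v[x\cdot v=0]\big)^j\le S^{-d_0/(2J)}+1.4(R\sigma)^{-j}\le1.5(R\sigma)^{-j}.
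\end{equation}

For $z\in\R^n$, Poisson summation and pairing $g$ with $-g$ give
\[
\E_v\,e(z\cdot v)=\frac{\sum_{g\in G}\exp(-\pi R^2|g+Pz|^2)}{\sum_{g\in G}\exp(-\pi R^2|g|^2)}\ge\exp(-\pi R^2|Pz|^2).
\]
Let $\zeta\in\R^n$ have density $F$, so that $\widehat F(\theta)=\E\,e(\zeta\cdot\theta)$ and $\E|P\zeta|^2=\sigma^2$. Applying Jensen's inequality twice,
\begin{equation}\label{eq:lower}
\begin{aligned}
\E\,\Phi(V)&\ge\E_\zeta\Big(\int_{-1/50}^{1/50}\exp(-\pi R^2t^2|P\zeta|^2)\,dt\Big)^j\\
&\ge\Big(\int_{-1/50}^{1/50}\exp(-\pi R^2t^2\sigma^2)\,dt\Big)^j\ge0.9(R\sigma)^{-j}.
\end{aligned}
\end{equation}
The claim follows from \eqref{eq:upper} and \eqref{eq:lower}. Fix such a $V$.

Let $\xi$ and $w$ be as in the proposition. Since $\xi\cdot\theta_\alpha=0$, orthogonality and Poisson summation give
\[
\sum_{z\in\Z^n,\ zV=w}F(z-\xi)=\int_{[-1/2,1/2]^j}e(w\cdot\alpha)\sum_{a\in\Z^n}\widehat F(a+\theta_\alpha)\,e(-a\cdot\xi)\,d\alpha.
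\]
The case $\xi=0$, $w=0$ shows that the nonnegative weights $\widehat F(a+\theta_\alpha)$ have total mass $\Sigma(V)$. The part with $a=0$ and $\norm{\alpha}\le1/50$ has mass $\Phi(V)$, and on it $\operatorname{Re}e(w\cdot\alpha)\ge0.99$. The left side is therefore at least
\[
0.99\,\Phi(V)-\big(\Sigma(V)-\Phi(V)\big)>0.
\]
So some $z$ with $zV=w$ has $\norm{z-\xi}<T+1$. The unit vectors $w$ show that $z\mapsto zV$ maps $\Z^n$ onto $\Z^j$, and $w=0$ gives $\mu(\Lambda)<T+1$.\qed

\subsection{Adding one bounded primitive row}

We use the following standard results on finite subsets of an abelian group \cite[Chapters 2 and 6]{TV}.
\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers.} If $a_1+a_2=a_3+a_4$ has at least $\delta|Y|^3$ solutions in $Y$, then some $E\subseteq Y$ has $|E|\ge|Y|/K$ and $|E-E|\le K|E|$, where $K=(2/\delta)^C$.
\item \emph{Pl\"unnecke--Ruzsa.} If $|E-E|\le K|E|$, then the iterated sumsets satisfy $|aE-bE|\le K^{a+b}|E|$.
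\item \emph{Ruzsa covering.} If $|Y+E|\le K|E|$, then at most $K$ translates of $E-E$ cover $Y$.
\end{itemize}
We write $m\cdot E=\{mz:z\in E\}$ for a dilate.

\begin{lem}\label{lem:carry}
Let $M_1\subsetneq\Lambda$ be primitive, let $t=\operatorname{rank}(\Lambda/M_1)$, and let $\mathcal P$ be a finite set of primes. There is a random vector $u\in\Lambda$ with $\norm{u}\le3\mu(\Lambda)$ such that
\[
\Pr[u\in u_0+M_1+p\Lambda]\le2^{1-ct}\qquad\text{for all }u_0\in\Lambda,\ p\in\mathcal P.
\]
\end{lem}

\begin{proof}
Let $q$ be the product of the primes in $\mathcal P$, and put $Q=q^{-1}\Lambda/\Lambda$. For each $\xi\in Q$, choose a representative $s(\xi)$ with $\norm{s(\xi)}\le\mu(\Lambda)$. Take $\xi,\eta$ independent and uniform in $Q$, and let $u$ be the carry
\[
u=s(\xi)+s(\eta)-s(\xi+\eta).
\]

Fix $p$ and $u_0$, and suppose the probability in question is $\varepsilon>0$. The group $\mathcal A=q^{-1}\Lambda/(M_1+p\Lambda)$ has order $p^t|Q|$. Let $Y\subseteq\mathcal A$ be the image of $s(Q)$; it maps bijectively to $Q$. At least $\varepsilon|Y|^2$ pairs in $Y$ have their sum in $Y+u_0$. By Cauchy--Schwarz, $Y$ contains at least $\varepsilon^2|Y|^3$ additive quadruples. Hence some $E\subseteq Y$ has $|E|\ge|Q|/K$ and $|E-E|\le K|E|$, with $K=(2/\varepsilon)^C$. We estimate $|E+p\cdot E|$ in two ways.

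Consider multiplication by $p$ from $\mathcal A$ onto $p\cdot\mathcal A$, and the quotient map from $\mathcal A$ onto $\mathcal A/(p\cdot\mathcal A)$. Both vanish on the image of $\Lambda$; for the second, this uses $p\mid q$. So both factor through $Q$, where the image of $E$ has density at least $1/K$. Thus $p\cdot E$ has density at least $1/K$ in $p\cdot\mathcal A$, and $E$ meets at least a fraction $1/K$ of the cosets of $p\cdot\mathcal A$. Therefore
\[
|E+p\cdot E|\ge|\mathcal A|/K^2=p^t|Q|/K^2.
\]

Put $D=E-E$. Since $|4E-3E|\le K^7|E|$, the set $D+D+D$ is covered by at most $K^7$ translates of $D$. Write $m\ge2$ as $2m'$ or $2m'+1$. If $z\in D$ and $m'z\in a+D$, then $mz\in2a+D+D+D$. By induction, at most $K^{7\log_2m}$ translates of $D$ cover $m\cdot D$. As $E$ lies in a translate of $D$,
\[
|E+p\cdot E|\le K^{7\log_2p}|E+D|\le K^{7\log_2p+3}|Q|.
\]
Comparing the two bounds gives $p^t\le K^{12\log_2p}$, that is, $2^t\le K^{12}$. Hence $\varepsilon\le2^{1-ct}$.
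\end{proof}

\paragraph{Proof of Proposition \ref{prop:step}.}
Let $\mu$ and $\D$ be as in Lemma \ref{lem:basic}. Put $G=\Lambda/M$, $r=\operatorname{rank}G$, and
\[
\omega=3n\log_2W,\qquad t=\lceil C\log\omega\rceil,\qquad J=\lceil\log_2(4W^2)\rceil.
\]
Choose $C$ so that $2^t\ge4\omega$ and $(8\omega^3+1)2^{1-ct}<1$, where $c$ comes from Lemma \ref{lem:carry}. If $C_2$ is large enough, then $r\ge2Jt$.

We first find many elements of $\D$ in one coset of a sublattice of large codimension. Put $\Delta=1/\det G\le W^n$ and $\Theta=W\Delta^{1/r}$. The images of $\D$ generate $G$ and have length at most $9\sqrt n$. Hence $\Delta^{1/r}\ge1/(9\sqrt n)$ and $\Theta\ge2$. For the same reason, nonzero vectors of $G^*$ have length at least $1/(9\sqrt n)$.

The Euclidean covering radius of $G$ is at most $3\sqrt n$. In the span of $G$, the ball of radius $W^2-3\sqrt n$ contains a cube of side $W$. So $G$ has at least $W^r\Delta=\Theta^r$ points of length at most $W^2$. Each lifts to a vector of $\Lambda$ with maximum norm at most $W^2+W/2\le2^J\mu$. By Lemma \ref{lem:basic}(a), $\D$ meets at least $\Theta^{r/J}\ge\Theta^{2t}$ cosets of $M$.

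Minkowski's second theorem gives independent $v_1,\dots,v_t\in G^*$ with $\prod_i|v_i|\le(\sqrt r\,\Delta^{1/r})^t$. The integer-valued function $z\mapsto z\cdot v_i$ on $\Lambda$ takes at most $1+18\sqrt n|v_i|\le27\sqrt n|v_i|$ values on $\D$, and
\begin{equation}\label{eq:values}
\prod_i27\sqrt n\,|v_i|\le(27n\Delta^{1/r})^t\le\Theta^t\le W^{2n}.
\end{equation}
Let $M_1\supseteq M$ be the common kernel of these $t$ functions in $\Lambda$. By the pigeonhole principle, some coset $s_0+M_1$ with $s_0\in\D$ contains a set $\D_0\subseteq\D$ of at least $\Theta^t\ge4\omega$ vectors that are distinct modulo $M$.

Call a prime $p$ \emph{crowded} if some coset of $M+p\Lambda$ contains more than $|\D_0|/(2\omega)$ elements of $\D_0$. In that case at least $|\D_0|^2/(8\omega^2)$ ordered pairs of distinct elements are congruent modulo $M+p\Lambda$. By Lemma \ref{lem:basic}(c), each such pair is congruent for at most $\omega$ primes. So there are at most $8\omega^3$ crowded primes.

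Apply Lemma \ref{lem:carry} to the crowded primes together with $2$. A union bound gives $u\in\Lambda$ with $\norm{u}\le3\mu$ such that $z=x_0+u+s_0$ lies outside $M_1+p\Lambda$ for all these primes. In particular, some $z\cdot v_i$ is nonzero. By \eqref{eq:values} and $\norm{z}\le38$, this integer has absolute value at most $W^{3n}$. Thus $z\in M_1+p\Lambda$ for at most $\omega$ primes, none of them crowded.

Finally, let $b=x_0+u+s$ with $s$ uniform in $\D_0$. If $b\in M+p\Lambda$, then $z\in M_1+p\Lambda$, so $p$ is one of those primes. For each of them, $b\in M+p\Lambda$ has probability at most $1/(2\omega)$. Hence some choice of $s$ makes $b$ primitive modulo $M$, and $\norm{b-x_0}\le6\mu$.\qed

\subsection{The last rows}

When few rows remain, Proposition \ref{prop:step} no longer applies. We choose larger rows and then replace them by their digits.

\begin{lem}\label{lem:sieve}
There is an absolute constant $C_3$ with the following property. Let $M\subset\Lambda$ be primitive, with $\operatorname{rank}(\Lambda/M)\ge2$, $\det M\le W^n$ and $\mu(\Lambda)\le W$. For each $x_0\in\Lambda$ with $\norm{x_0}\le W$, some $b\in\Lambda$ is primitive modulo $M$ and has
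\[
\norm{b-x_0}\le C_3\,\mu(\Lambda)(n\log W)^4.
\]
\end{lem}

\begin{proof}
We use the following consequence of Iwaniec's bound for the Jacobsthal function \cite{Iwa}. Given one residue class modulo each of at most $\omega$ distinct primes, some integer in $[0,C\omega^3]$ avoids all of them.

Take $u\in\D\setminus M$, with $\D$ as in Lemma \ref{lem:basic}. Let $M^+\subsetneq\Lambda$ be the smallest primitive lattice containing $M$ and $u$. Let $\mathcal P$ consist of $2$ and the primes $p$ with $u\in M+p\Lambda$. Lemma \ref{lem:basic}(c) gives $\omega:=|\mathcal P|=O(n\log W)$.

Since $\D$ generates $\Lambda$, there are $s_1,\dots,s_\omega\in\D$ such that each group $M^++p\Lambda$, $p\in\mathcal P$, omits one of them. Choose integers $t_1,\dots,t_\omega\in[0,C\omega^3]$ in this order, and put $x=x_0+\sum_it_is_i$. If $s_i$ is the last vector omitted by $M^++p\Lambda$, then the requirement $x\notin M^++p\Lambda$ excludes at most one class of $t_i$ modulo $p$, whatever the later choices. So we can meet this requirement for all $p\in\mathcal P$.

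Then $x\notin M^+$. By Lemma \ref{lem:basic}(c), $x\in M^++p\Lambda$ for only $O(n\log W)$ primes, and none of them is in $\mathcal P$. The condition $x+tu\in M+p\Lambda$ can hold only for these primes, and for each it determines $t$ modulo $p$. Take $b=x+tu$, where $0\le t=O((n\log W)^3)$ avoids these classes.
\end{proof}

\begin{lem}\label{lem:digits}
Let $V$, $\Lambda$, $j$ and $T$ be as in Proposition \ref{prop:enlarge}, and suppose that $\Lambda=M\oplus\Z y_1\oplus\dots\oplus\Z y_r$ with $r\ge1$. Let $t\ge2$ and $j_1,\dots,j_r\ge1$ be integers with $\sum_ij_i=j$ and $\norm{y_i}\le t^{j_i}$. Then any basis of $M$ extends to a basis of $\Z^n$ by vectors with $\norm{b}<(t+1)(T+1)$.
\end{lem}

\begin{proof}
Assign a different standard unit vector $w_{i,l}\in\Z^j$ to each pair $(i,l)$ with $1\le l\le j_i$. Put $x_{i,0}=y_i$. By Proposition \ref{prop:enlarge}, there are $x_{i,l}\in\Z^n$ with
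\[
x_{i,l}V=w_{i,l},\qquad\norm{x_{i,l}-t^{-l}y_i}<T+1.
\]
The vectors $x_{i,l}$ with $0\le l\le j_i$ extend a basis of $M$ to a basis of $\Z^n$. A unitriangular change of basis replaces them by the vectors $x_{i,l}-tx_{i,l+1}$ for $0\le l<j_i$, together with $x_{i,j_i}$. All of these satisfy the stated bound.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}.}
Let $L$ be the row lattice of $A$, and put $N=\norm{A}$, $d=n-k$ and $W=(nN)^{10}$. Then $L$ is $W$-bounded. Condition \eqref{eq:main} implies that $n$ is large and that $\log W\le n$. Set
\[
r=\lceil2C_2\log n\log W\rceil,\qquad m=\lceil9\log_2n\rceil,\qquad j=(r-1)m+\lceil\log_2W\rceil.
\]
Then $j=O(\log^2n\log W)$. For $C$ large, \eqref{eq:main} gives $d\ge j+r$, and also \eqref{eq:hyp} with $T=2$. Proposition \ref{prop:enlarge} provides a primitive $\Lambda\supseteq L$ of corank $j$ with $\mu(\Lambda)<3$.

Apply Proposition \ref{prop:step} with $x_0=0$ a total of $d-j-r$ times. Each step adds an integer row with $\norm{b}<18$, so the lattice built so far stays $W$-bounded. We reach a lattice $M$ with $\operatorname{rank}(\Lambda/M)=r$.

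Next apply Lemma \ref{lem:sieve} with $x_0=0$ a total of $r-1$ times. This gives $y_1,\dots,y_{r-1}$ with
\[
\norm{y_i}\le3C_3n^8\le n^9\le\min(2^m,W/n).
\]
The resulting lattices are again $W$-bounded. Lemma \ref{lem:basic}(b) gives $y_r$ with $\norm{y_r}\le9+W/2\le W$ and $\Lambda=M\oplus\Z y_1\oplus\dots\oplus\Z y_r$.

Lemma \ref{lem:digits} with $t=2$ now extends our basis of $M$ to a basis of $\Z^n$ by rows with $\norm{b}<9$. Every row added to $A$ has entries of absolute value at most $17$.\qed

\paragraph{Proof of the corollaries.}
For Corollary \ref{cor:pos}, apply Proposition \ref{prop:step} with $\Lambda=\Z^n$, $M=L$ and $x_0=(20,\dots,20)$. Since $\mu(\Z^n)=1/2$, we get a row $b_0$ with entries in $[17,23]$ such that $\binom{A}{b_0}$ is primitive. Complete this matrix by Theorem \ref{thm:main}, and add $b_0$ to each of the new rows.

For Corollary \ref{cor:gen}, let $L\subset\Z^n$ be the lattice of relations, which is primitive of corank $d$. The proof of Theorem \ref{thm:main} used only that $L$ is primitive and is generated by vectors with $\norm{x}\le N$. The rows that it constructs map to a basis of $\Z^n/L\cong\Z^d$.\qed

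\section{Completion with any number of missing rows}\label{sec:general}

In this section $L$ is again the row lattice of $A$, and $d=n-k$.

\subsection{Proof of Theorem \ref{thm:power}}

Put $N=\norm{A}$, $W=(nN)^{10}$ and $j=\lfloor c\sqrt d/\log n\rfloor$, where $c$ is small. If $j=0$, the exponent in the theorem is at least $1$ for $C\ge1/c$, and the bound $\norm{B}\le nN$ suffices.

Suppose $j\ge1$, which forces $n$ to be large. Take $T=\lceil N^{1/j}\rceil+1$. Then $J=O(j+\log n)$, so the right side of \eqref{eq:hyp} is $O(j^2\log^2n)$. This is at most $d$ when $c$ is small enough. Proposition \ref{prop:enlarge} gives $\Lambda\supset L$ of corank $j$ with $\mu(\Lambda)<T+1$.

By Lemma \ref{lem:sieve}, add $d-j-1$ rows from $\Lambda$, each with
\[
\norm{b}\le C_3(T+1)(n\log W)^4\le W/n.
\]
The lattices remain $W$-bounded. Lemma \ref{lem:basic}(b) then supplies the last basis vector $y$ of $\Lambda$, with $\norm{y}\le3(T+1)+W/2\le W$. Apply Lemma \ref{lem:digits} with $r=1$ and $t=\lceil W^{1/j}\rceil$. Since $\log N\le nN^{1/j}$, the resulting completion satisfies
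\[
\norm{B}\le n^{O(1)}N^{11/j}.
\]
As $j\ge c\sqrt d/(2\log n)$, the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:height}}

By \cite{BV}, $L$ contains independent vectors $a_1,\dots,a_k$ with $\prod_i\norm{a_i}\le\det L=H$. Put $Q=\lfloor H^{1/d}\rfloor+1$ and $m_i=\lfloor\log_Q\norm{a_i}\rfloor$. Then $\sum_im_i\le\log_QH<d$.

Let $W=(C'nH)^{10}$ and $\delta=C_3(n\log W)^4+1$. We take the absolute constant $C'$ so large that $H+\delta\le W/n$. Apply Lemma \ref{lem:sieve} with $\Lambda=\Z^n$ a total of $d-1$ times, each time enlarging the current primitive lattice by the new vector. For each pair $(i,l)$ with $1\le l\le m_i$, use one step to obtain $x_{i,l}$ with
\[
\norm{x_{i,l}-Q^{-l}a_i}\le\delta.
\]
Use any remaining steps to obtain vectors with $\norm{b}\le\delta$. All the lattices involved are $W$-bounded, and the last one, $M$, has corank one.

Put $x_{i,0}=a_i$ and $x_{i,m_i+1}=0$. Since $\norm{a_i}<Q^{m_i+1}$, the vectors
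\[
b_{i,l}=x_{i,l}-Qx_{i,l+1}\qquad(0\le l\le m_i)
\]
satisfy $\norm{b_{i,l}}\le(Q+1)\delta$. For $l\ge1$, use $b_{i,l}$ as a row in place of $x_{i,l}$. This does not change $M$.

The rows added so far, together with the vectors $b_{i,0}\in M$, span $M_\R$. Hence $\mu(M)\le n(Q+1)\delta/2$, and Lemma \ref{lem:basic}(b) supplies a last row with $\norm{y}=O(nQ\delta)$. This proves the upper bound.

For the lower bound, take
\[
A=\begin{pmatrix}I_{k-1}&0\\0&a\end{pmatrix},\qquad a=(2,N,0,\dots,0)\in\Z^{d+1}.
\]
This matrix is primitive, and $H=\sqrt{N^2+4}\le N+1$. For any completion $B$, expanding the determinant gives $2w_1+Nw_2=\pm1$, where $w_1$ and $w_2$ are $d\times d$ minors of $B$ up to sign. Then $w_2$ is odd, so $|w_1|\ge(N-1)/2$. Hadamard's inequality gives $(\sqrt d\,\norm{B})^d\ge(N-1)/2$.\qed

\section{Discussion}\label{sec:disc}

For a bounded completion, the number of missing rows that we require is quadratic in $\log\norm{A}$, up to logarithmic factors in $n$. Our lower bound is nearly linear in $\log\norm{A}$. The same gap separates the exponent in Theorem \ref{thm:power} from $1/(n-k)$. It arises because we need $j$ extra dimensions to record $j$ digits, and Proposition \ref{prop:enlarge} obtains them at a cost of about $j^2$ missing rows. We do not know which order is correct. Nor do we know whether the factors $\log n$ in \eqref{eq:main} are necessary, or whether $17$ can be lowered to $1$.

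The proof of Proposition \ref{prop:enlarge} shows that the required vectors exist, but gives no efficient way to find them. It remains open whether a bounded completion can be computed in polynomial time under a polylogarithmic hypothesis on $n-k$.

\end{document}
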